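# The Price of Agentic Heterogeneity in Chains of Plackett–Luce Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one noisy agent shortlists answers and a second picks from the shortlist, disagreement about the wrong answers can only help. Shahkar, Song, Donahue and Chaudhury build their case for heterogeneous teams on this principle and ask about longer chains. We show that the principle fails with three agents, and we determine by how much. Our agents follow the Plackett–Luce model, all rank the correct answer first, and differ only by a permutation of the wrong answers. Each passes on a prescribed number of answers.

We first construct a set of questions on which three copies of any one agent have accuracy at least $1-\epsilon$, while three distinct agents have accuracy at most $\epsilon$. This holds in every order and for all shortlist sizes that are fixed across questions.

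We then prove a sharp limit on the harm. Consider $m$ answers, any fixed number $d\ge3$ of agents, and the same shortlist sizes for both teams. If the homogeneous chain beats random guessing by a factor $G$, every heterogeneous chain achieves a factor $\Omega_d(G^{3/4})$, and this is tight throughout the range of $G$. The worst ratio of homogeneous to heterogeneous accuracy is therefore $1$ for two agents and $\Theta_d(m^{1/4})$ for every $d\ge3$.

## 1 Introduction

Many decisions pass through a sequence of filters. A retriever returns a hundred documents, a reranker keeps ten, and a language model or a person chooses one. The designer of such a pipeline must decide whether to use the same model at every stage or to mix models that go wrong in different ways.

For two stages there is a clean answer. Song et al. [2025] and Shahkar et al. [2026] show that making the first agent (the *curator*) disagree with the second (the *decider*) about two wrong answers never lowers accuracy. Call two agents *peers* if they differ only by a relabeling of the wrong answers. Then any pair of peers is at least as accurate as two copies of either one. Shahkar et al. list composition of more than two agents as a future direction. We address two questions about it:

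1. **Sign.** Is a chain of peers always at least as accurate as a homogeneous chain?
2. **Magnitude.** If not, how much can it lose, and does the loss compound with depth?

Four answers already settle the first question.

**Example 1.** *The correct answer is $x_1$. Agent $a$ has Plackett–Luce weights $(12,3,0,1)$ and agent $b$ has weights $(12,3,1,0)$, where $0$ stands for a negligible weight.*

- *With two stages and a shortlist of three, the team $(b,b)$ has accuracy $3/4$ and the team $(a,b)$ has accuracy $4/5$. Heterogeneity helps.*
- *Add a middle stage that cuts the list to two. In $(a,b,b)$, the middle agent discards $x_4$, which the decider would have ignored anyway. Accuracy stays at $4/5$.*
- *In $(b,b,b)$, the middle agent sometimes keeps the weak answer $x_3$ in place of the strong rival $x_2$. Accuracy rises to $\frac{153}{208}\cdot\frac45+\frac{19}{80}\cdot\frac{12}{13}=\frac{21}{26}>\frac45$. Heterogeneity hurts.*

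A middle agent has a quota to fill, so it can drop a dangerous wrong answer only by keeping something else. A predecessor with the same tastes supplies weak answers that can take those places. A predecessor with different tastes removes them.

**Our contributions:** Section 2 discusses related work and Section 3 gives the model. Sections 4.1 and 4.2 concern Plackett–Luce peers that rank the correct answer first.

In Section 4.1 we show that the diversity gain of three agents, averaged over a set of questions, can be arbitrarily close to $-1$ (Theorem 1). This holds even if the heterogeneous team uses the order and the shortlist sizes that are best for it on that set.

In Section 4.2 we prove our main result. For $d$ agents, $m$ answers and common shortlist sizes,

$$\text{heterogeneous accuracy}\ \ge\ c_d\,m^{-1/4}\,(\text{homogeneous accuracy})^{3/4}$$

(Theorem 2). A construction matches this for every $d\ge3$ and every level of accuracy, up to a factor depending on $d$ (Theorem 3). Thus the third agent brings a polynomial loss, and further agents do not increase its exponent.

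In Section 4.3 we examine the assumptions. The loss disappears if curators use score cutoffs in place of quotas. If the agents may share answers that they prefer to the correct one, it can be as large as $\Omega_d(m^{d-3})$.

## 2 Related Work

**Curators and deciders.** Donahue et al. [2024] study the two-agent shortlisting model and prove complementarity for equally accurate Mallows agents with shortlists of size two. Song et al. [2025] allow misaligned agents and prove the swap principle described above. Shahkar et al. [2026], the closest work to ours, define the diversity gain, give conditions for it to be positive, and identify the best pair of rankings. We take the model and the benchmark from them. Parasurama and Ipeirotis [2026] show that excessive agreement can harm a two-stage Gaussian pipeline. All of these results concern two stages. We know of no earlier counterexample to the swap principle for longer chains, and no earlier bound on its failure.

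**Multi-stage selection.** Sequential elimination is known to behave non-monotonically. Smith [1973] shows this for runoff elections, and Lagziel and Lehrer [2022] show that an extra screening stage can lower the quality of a selection. In our main comparison the stages, their quotas and each agent's accuracy all stay fixed. Only the labels of the wrong answers change.

**Diversity and monoculture.** Hong and Page [2004] and Kleinberg and Raghavan [2021] exhibit benefits of diversity among problem solvers and among competing firms. In *When More Advice Is Worse* [2026], independent evidence can hurt when some advisers are strategic. Our agents are not strategic.

**Tools.** We use the standard exponential-clock representation of the Plackett–Luce model [Luce, 1959, Plackett, 1975, Yellott, 1977], Chernoff bounds, and the maximal inequality for nonnegative supermartingales. Proposition 1 applies the rearrangement inequality of Ruderman [1952].

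## 3 Model

**Stochastic agents.** The answers are $x_1,\dots,x_m$, identified with their indices, and only $x_1$ is correct. An agent $a$ is a vector of positive weights, normalized so that $a_1=1$. For values $v_j$ and temperature $\beta$, this means $a_j=\exp((v_j-v_1)/\beta)$. We write $a(S)=\sum_{j\in S}a_j$. To keep $k$ answers from a list, the agent draws $k$ times without replacement, with probabilities proportional to the weights.

**Definition 3.1.** *An agent is* top-correct *if $a_j\le1$ for all $j$. Agents are* peers *if their weight vectors agree up to a permutation of $\{2,\dots,m\}$.*

**Collaboration model.** A *chain* consists of agents $a^1,\dots,a^d$ and *quotas* $m=k_0>k_1>\dots>k_d=1$. Agent $a^l$ receives $k_{l-1}$ answers and keeps $k_l$ of them, using fresh randomness.

**Homogeneous and heterogeneous chains.** Let $\mathrm{Acc}$ be the probability that the chain outputs $x_1$. Let $\mathrm{Hom}$ be that probability when, with the same quotas, every stage is run by a copy of one member of the chain. For peers, $\mathrm{Hom}$ does not depend on which member is copied.

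**Definition 3.2.** *The* diversity gain *of a chain of peers is $\mathrm{Acc}-\mathrm{Hom}$. The* price of diversity *$\mathrm{PoD}_d(m)$ is the supremum of $\mathrm{Hom}/\mathrm{Acc}$ over all chains of $d$ top-correct peers on $m$ answers.*

Suppose $d=2$ and both agents order two wrong answers alike. Then swapping those answers in the curator's ranking does not decrease accuracy [Song et al., 2025, Theorem 1; Shahkar et al., 2026, Lemma 3]. Every peer of the decider can be reached by such swaps, so $\mathrm{PoD}_2(m)=1$.

**Null answers.** In our constructions an answer is *null* for an agent if it has weight $\delta$, where $\delta>0$ is chosen last and sufficiently small. As $\delta\to0$, the agent draws null answers only after all others, and we often compute in this limit. Accuracy is continuous in the weights, so ties can also be broken slightly to make $x_1$ strictly first.

## 4 Limits of the Diversity Gain

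### 4.1 A Complete Reversal with Three Agents

Example 1 uses the same quotas for both teams, which leaves open whether the heterogeneous team is just badly tuned. To rule this out, we average over questions, as in the experiments of Shahkar et al. An agent has one weight vector for each question, and a team uses one choice of quotas throughout.

**Theorem 1.** *For every $\epsilon>0$ there are a number $m$, a finite set of $m$-answer questions, and three agents that are top-correct peers on each question, such that:*

1. *For one choice of quotas, three copies of any one agent have accuracy at least $1-\epsilon$ on every question.*
2. *For every choice of quotas, every three-stage chain of these agents whose first two members differ has average accuracy at most $\epsilon$.*

*Proof sketch.* Each question has $n^3$ *rivals*, which all agents find mildly plausible. Each agent also has many private *decoys*, which it finds barely plausible and the others find null. In a homogeneous chain, decoys fill both shortlists. Each curator then thins the rivals by a factor of about $n$, whatever the value of $n$.

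Two different curators can both thin the rivals only if the second shortlist contains no decoys. Success then forces $k_2\approx n$. We let $n$ vary widely between questions, so any $k_2$ suits at most one of them. The full proof is in Appendix B. □

### 4.2 The Sharp Price of Diversity

**Theorem 2.** *For every $d$ there is $c_d>0$ such that every chain of $d$ top-correct peers on $m$ answers, with any quotas, satisfies*

$$m\cdot\mathrm{Acc}\ \ge\ c_d\,(m\cdot\mathrm{Hom})^{3/4}.$$

Here $m\cdot\mathrm{Acc}$ is the chain's accuracy relative to random guessing.

*Proof sketch.* We split $\log(m\cdot\mathrm{Hom})$ into contributions $\kappa_l$ of the homogeneous stages. Call a stage of the heterogeneous chain *crowded* if the wrong answers it receives have total weight above twice its quota, and *free* otherwise. The correct answer is at serious risk only in crowded stages, but those stages also thin the rivals at full strength.

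Suppose a crowded stage loses a factor $e^{g}$ against the homogeneous chain, on a list of mean weight about $e^{-\varepsilon}$. Its own contribution must then satisfy $\kappa_l\ge g+\varepsilon$. Also, the excess of rivals must have built up during earlier free stages, whose contributions total at least $\kappa_l\,g/\varepsilon$. Together these amount to at least $(g+\varepsilon)^2/\varepsilon\ge4g$. We show that the charges for different crowded stages can be met simultaneously. Hence at most a quarter of $\log(m\cdot\mathrm{Hom})$ is lost. The full proof is in Appendix C. □

**Theorem 3.** *For all integers $d\ge3$, $h\ge1$ and $m\ge48h+d$, there is a chain of $d$ top-correct peers on $m$ answers with*

$$\frac1{500h}\le\mathrm{Hom}\le\frac1h\qquad\text{and}\qquad m\cdot\mathrm{Acc}\le C_d\,(m\cdot\mathrm{Hom})^{3/4},$$

*where $C_d$ depends only on $d$. The chain uses only two distinct agents.*

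The construction scales up Example 1 and is given in Appendix C. Theorem 2, together with the case $h=1$ of Theorem 3, yields the following.

**Corollary 1.** *For every fixed $d\ge3$, $\mathrm{PoD}_d(m)=\Theta_d(m^{1/4})$.*

### 4.3 The Role of the Assumptions

An agent's ranking can be generated by giving each answer $j$ an independent exponential *clock* of rate $a_j$ and sorting by time. In a *cutoff chain*, curator $l$ keeps every remaining answer whose clock is at most a fixed number $t_l$. The decider picks the earliest remaining answer, and fails if there is none. Throughout, let $f(t)=1-e^{-t}$.

**Proposition 1.** *For any depth and any cutoffs, a cutoff chain of peers is at least as accurate as the homogeneous chain with the same cutoffs.*

*Proof.* Condition on the decider's clock $t_d$ for $x_1$. The accuracy is

$$\prod_{l<d}f(t_l)\int_0^\infty e^{-t_d}\prod_{j\ne1}\Big(1-\prod_{l\le d}f(a^l_jt_l)\Big)\,dt_d .$$

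The logarithm of the product over $j$ is $-\sum_{r\ge1}\frac1r\sum_{j\ne1}\prod_lf(a^l_jt_l)^r$. A sum of termwise products of nonnegative sequences is largest when the sequences are similarly ordered [Ruderman, 1952]. So the homogeneous chain minimizes the integrand. □

Quotas are therefore the source of the harm. The next example shows that, for $d\ge4$, top-correctness cannot be dropped from Theorem 2.

**Example 2** (Shared mistakes)**.** *Let $d\ge4$ and $n\ge2d$. Peers $a$ and $b$ both give weight $n$ to $d-2$ wrong answers, called traps. Each also has $n$ private decoys of weight $1$, which are null for the other. Thus $m=2n+d-1$. Take $k_1=n+d-1$ and $k_l=d+1-l$ for $l\ge2$, and let $\delta\to0$.*

- *In $(a,b,\dots,b)$, the second list consists of $x_1$ and the traps. In each later stage $x_1$ survives only by preceding a trap, so $\mathrm{Acc}\le(d/n)^{d-2}$.*
- *In $(b,\dots,b)$, the second agent draws $x_1$ and then $d-2$ decoys with probability at least $(dn)^{-1}(2d)^{-(d-2)}$. After that, $x_1$ wins with probability $1/(d-1)$.*

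*Hence $\mathrm{Hom}=\Omega_d(1/m)$ and $\mathrm{Hom}/\mathrm{Acc}=\Omega_d(m^{d-3})$.*

## 5 Conclusion

**Contributions:** Under quotas, the guarantee that disagreement on wrong answers helps does not extend past two agents. For top-correct Plackett–Luce peers with common quotas, it is replaced at every fixed depth $d\ge3$ by a sharp three-quarters power law. Score cutoffs restore the guarantee at all depths.

**Future directions:** Our results are worst-case statements, and the large gaps need many answers. We have not determined the best dependence of $c_d$ on $d$, the price of diversity for Mallows agents, or whether the exponent in Example 2 is optimal.

## A Properties of Plackett–Luce Chains

Give answer $j$ an independent exponential clock of rate $a^l_j$ at each stage $l$. We follow the wrong answers while reserving one place for $x_1$.

Let $R_0=\{2,\dots,m\}$. Let $R_l$ consist of the $k_l-1$ members of $R_{l-1}$ with the earliest stage-$l$ clocks, and let $\tau_l$ be the $k_l$-th earliest of the stage-$l$ clocks in $R_{l-1}$. Put

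$$K_l=R_l\cup\{1\},\qquad A_l=a^l(R_{l-1}).$$

**Lemma 1.** *We have $\mathrm{Acc}=\mathbb E\prod_{l=1}^df(\tau_l)$. Moreover, conditionally on the stages before $l$:*

1. *$\Pr[\tau_l<t]\le tA_l/k_l$.*
2. *If the undrawn part of $R_{l-1}$ has weight at least $V$ at each of the $k_l-1$ draws, then $\Pr[j\in R_l]\le k_la^l_j/V$.*
3. *$\mathbb E[1-f(\tau_l)]\le A_l/k_l$.*

*Proof.* As long as $x_1$ has survived, the true list entering stage $l$ is $K_{l-1}$. Then $x_1$ survives stage $l$ exactly when its clock is below $\tau_l$. Its clocks have rate $1$ and are independent of $(\tau_l)_l$, which gives the formula.

Part 1 is Markov's inequality for the number of clocks below $t$. Part 2 is a union bound over the draws. For part 3, $\tau_l$ stochastically dominates a sum of $k_l$ independent exponentials of rate $A_l$. So $\mathbb Ee^{-\tau_l}\le(1+1/A_l)^{-k_l}\le A_l/k_l$. □

**Lemma 2.** *Let $a=a^l$ be top-correct, and condition on the stages before $l$. Write $k=k_l$ and $W=a(K_{l-1})$. There is a random variable $\Lambda_l\ge1$, determined by the end of stage $l$, whose $r$-th conditional moment is bounded in terms of $r$ alone, such that:*

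1. *$f(\tau_l)\le\Lambda_l\min(1,k/W)$.*
2. *$a(K_l)/k\ge\Lambda_l^{-1}\,W/k_{l-1}$.*
3. *For all nondecreasing $w\ge0$ simultaneously,*
$$\sum_{j\in K_l}w(a_j)\ \ge\ \Lambda_l^{-1}\sum_{j\in K_{l-1}}w(a_j)\min(1,a_jk/W).$$

*Proof.* Choose $t$ so that the numbers $y_j=f(a_jt)$, $j\in K_{l-1}$, sum to $k/2$. Since $f(x)\le x$, we have $t\ge k/(2W)$. By concavity of $f$ and $f(1/2)>1/3$,

$$y_j\ge\tfrac13\min(1,a_jk/W).$$

An *upper set* is a set $U=\{j\in K_{l-1}:a_j\ge\theta\}$ with $\theta\le1$. Every upper set contains $x_1$. Define

$$\Gamma=\max_U\frac{y(U)}{|U\cap K_l|}\ \le\ \frac k2 .$$

We first bound the tail of $\Gamma$. Let $Z$ be the set of members of $R_{l-1}$ whose clock is at most $t$. If $|Z|<k$, then $Z\subseteq R_l$. So for $x\ge4$, the event $\Gamma>x$ requires $k>2x$ and one of the following.

- $|Z|\ge k$. Since $\mathbb E|Z|\le k/2$, the Chernoff bound gives probability at most $e^{-k/6}\le e^{-x/3}$.
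- Some upper set $U$ has $y(U)>x(z+1)$, where $z=|U\cap Z|$. Let $U_z$ be the smallest upper set with $y(U_z)>x(z+1)$. Then $|U_z\cap Z|\le z$. For fixed $z$, this count has mean at least $x(z+1)-1\ge x(z+1)/2\ge2z$. The Chernoff bound gives probability at most $e^{-x(z+1)/16}$.

Summing over $z\ge0$ gives $\Pr[\Gamma>x]\le6e^{-x/16}$.

On $K_{l-1}$, any nondecreasing $w\ge0$ is a nonnegative combination of indicators of upper sets. Hence

$$\sum_{j\in K_l}w(a_j)\ge\Gamma^{-1}\sum_{j\in K_{l-1}}w(a_j)y_j .$$

This gives part 3 with factor $3\Gamma$. Now take $w(x)=x$. Chebyshev's sum inequality gives $\sum_ja_jy_j\ge Wk/(2k_{l-1})$, which proves part 2 with factor $2\Gamma$.

If $W\le2k$, part 1 holds with factor $\Gamma'=2$. Otherwise it holds with factor $\Gamma'=\tau_lW/k$. In that case $\tau_l$ is a sum of $k$ waiting times, each of rate at least $W-k\ge W/2$. So $\Gamma'$ is stochastically dominated by twice an average of standard exponentials, and $\mathbb E(\Gamma')^r\le2^rr!$ for integers $r\ge1$.

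Take $\Lambda_l=\max(1,3\Gamma,\Gamma')$. □

## B Omitted Proof of Section 4.1

*Proof of Theorem 1.* Let $L$ be a large integer, $N=L^{24L}$ and $m=4N^3$. There are $L$ questions. For question $r\in\{1,\dots,L\}$ put $n=L^{12r}$, so that $n^2\le N$. Its wrong answers are:

- $n^3$ rivals, of weight $1/(Ln)$ for all three agents;
- for each agent, $N^3$ decoys, of weight $1/(LN)$ for that agent and null for the other two;
- the remaining answers, which are null for everyone.

**Homogeneous chains.** Take $k_1=N^2$ and $k_2=N$, and compute in the limit $\delta\to0$. We have

$$A_1=\frac{n^2+N^2}{L}\le\frac{2k_1}L,\qquad A_2\le\frac{n^2+N}{L}\le\frac{2k_2}L.$$

At least $N^3/2$ of the agent's decoys remain undrawn throughout stage 1. The list $R_1$ has no null answers, so at least $N^2-1-n^3-N\ge N^2/2$ decoys remain undrawn throughout stage 2. Thus the undrawn weight is at least $k_l/(2L)$ for $l=1,2$.

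By Lemma 1(2), a rival passes each of these stages with conditional probability at most $2/n$. Therefore

$$\mathbb EA_3\le n^3\Big(\frac2n\Big)^2\frac1{Ln}+\frac N{LN}=\frac5L .$$

By Lemma 1(3), the error probability is at most $\sum_l\mathbb EA_l/k_l\le9/L$.

Now fix $\delta\in(0,1/(LN))$ small enough for two things to hold on every question. First, this error is at most $10/L$. Second, with probability at least $1-1/L$, in both curating stages all null answers have later clocks than all other answers.

**Heterogeneous chains.** Fix a question, any quotas, and a chain whose first two agents differ. By Lemma 2 and Markov's inequality, with probability $1-O(1/L)$ we have $\Lambda_1,\Lambda_2,\Lambda_3\le L$ and null answers come last in both curating stages. The implied constant is absolute. We claim that on this event,

$$\prod_lf(\tau_l)>1/L\quad\Longrightarrow\quad n/L^8\le k_2\le L^3n. \tag{1}$$

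Assume the left side, and put $W_l=a^l(K_{l-1})$. Each $f(\tau_l)$ exceeds $1/L$, so Lemma 2(1) gives $k_l/W_l>L^{-2}$ for all $l$.

Let $U$ consist of $x_1$ and the rivals, and let $u_l=|U\cap K_l|$. For every agent, $U$ is the set of answers of weight at least $1/(Ln)$. So Lemma 2(3) gives $u_l\ge u_{l-1}/(L^4n)$. Since $u_0>n^3$,

$$u_1\ge n^2/L^4,\qquad u_2\ge n/L^8 .$$

On the other hand, $u_2/(Ln)\le W_3<L^2$. Hence

$$u_2<L^3n,\qquad u_1\le L^4n\,u_2<L^7n^2 .$$

Since $n>L^7$, these bounds give $u_2<u_1<u_0$. So each curator dropped a rival, and therefore kept nothing that is null for it. Every answer outside $U$ is null for at least one of the two curators. Thus $K_2\subseteq U$ and $k_2=u_2$, which proves (1).

By Lemma 1, the accuracy on question $r$ is $O(1/L)$ unless $k_2\in[L^{12r-8},L^{12r+3}]$. These intervals are disjoint, so the average accuracy is $O(1/L)$. Taking $L$ large completes the proof. □

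## C Omitted Proofs of Section 4.2

Fix a chain of top-correct peers. Let $\alpha=a^1$ and $\rho_l=k_l/k_{l-1}$. The next lemma turns a deterministic inequality about $\alpha$ into a lower bound on $\mathrm{Acc}$. We then show that each run of the homogeneous chain supplies such an inequality.

**Lemma 3.** *Let $0<\nu_1\le\dots\le\nu_d\le1$ and $\Lambda\ge1$ be numbers such that*

$$\sum_{j=1}^m\ \prod_{l\le i}\min(1,\alpha_j\rho_l/\nu_l)\le\Lambda k_i\qquad(0\le i\le d). \tag{2}$$

*Put $p_l=\min(1,\rho_l/\nu_l)$, $P_i=\prod_{l\le i}p_l$ and $B=6d^2(d+1)\Lambda$. Then*

$$\mathrm{Acc}\ \ge\ \frac{m^{-1/4}P_d^{3/4}}{2(24d)^dB}.$$

*Proof.* Define

$$\kappa_l=\log\frac{p_l}{\rho_l}=\log\frac1{\max(\rho_l,\nu_l)},\qquad\lambda_l=\log\frac1{\nu_l},\qquad s_l=\frac{\kappa_l}{\lambda_l},\qquad S_i=\sum_{l\le i}s_l,$$

with $s_l=1$ if $\lambda_l=0$. Then $0\le\kappa_l\le\lambda_l$, the $\lambda_l$ are nonincreasing, and $\nu_l^{s_l}=\rho_l/p_l$. Since $\prod_l\rho_l=1/m$,

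$$\sum_l\kappa_l=\log(mP_d). \tag{3}$$

**Step 1: a moment bound.** We show that

$$\sum_j\alpha_j^{S_i}\le(d+1)\Lambda\,k_i/P_i\qquad(1\le i\le d). \tag{4}$$

For $x\in[\nu_l,1]$ we have $p_lx^{s_l}\le\min(1,x\rho_l/\nu_l)$. Indeed, equality holds at both endpoints. As functions of $\log x$, the logarithm of the left side is affine and that of the right side is concave. For $x<\nu_l$ we have $x^{s_l}\le\rho_l/p_l$.

Group the answers by the number $h\in\{0,\dots,i\}$ of stages $l\le i$ with $\nu_l\le\alpha_j$. These are the first $h$ stages. By the two bounds above and (2), group $h$ contributes at most

$$\frac{\Lambda k_h}{P_h}\prod_{h<l\le i}\frac{\rho_l}{p_l}=\frac{\Lambda k_i}{P_i}.$$

Summing over $h$ gives (4).

**Step 2: a good event.** Call stage $l$ *crowded* if $A_l>2k_l$ and *free* otherwise. Put

$$q_l=\min(1,2k_l/A_l),\qquad Q_i=\prod_{l\le i}q_l,\qquad T_i=\#\{\text{crowded stages }l\le i\}.$$

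The quantities $q_l$, $Q_l$ and $T_l$ are determined before stage $l$. Let $\gamma_j=\max_la^l_j$. Since the agents are peers, $\sum_j\gamma_j^S\le d\sum_j\alpha_j^S$ for $S\ge0$.

In a crowded stage the undrawn weight is always at least $A_l-k_l\ge A_l/2$. So Lemma 1(2) shows that each $j\in R_{l-1}$ is kept with probability at most $q_l\gamma_j$. In a free stage, $Q$ and $T$ do not change and the list shrinks. Hence, for each fixed $S$,

$$X_l(S)=Q_l^{-1}\sum_{j\in R_l}\gamma_j^{\,S-T_l}$$

is a nonnegative supermartingale. Consider the following conditions:

- $\max_lX_l(S)\le6d\,X_0(S)$, for each $S\in\{S_1,\dots,S_d,1,\dots,d\}$;
- $\tau_l\ge k_l/(6dA_l)$, for each $l$.

There are at most $3d$ of them. Each fails with probability at most $1/(6d)$, by the maximal inequality or by Lemma 1(1). So all hold with probability at least $1/2$.

On that event $\tau_l\ge q_l/(12d)$, and thus $f(\tau_l)\ge q_l/(24d)$. By Lemma 1, it suffices to prove that on this event

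$$\Delta_d\le\log B+\tfrac14\log(mP_d),\qquad\text{where }\Delta_i=\log(P_i/Q_i). \tag{5}$$

Fix an outcome in the event. The rest of the proof is deterministic.

**Step 3: a deficit requires earlier free stages.** For a crowded stage $l$, note that $\log(q_l/\rho_l)=\log(2k_{l-1}/A_l)>0$. For $i$ with $T_i\ge1$, let $\varepsilon_i$ be the minimum of this quantity over crowded $l\le i$. Then $\varepsilon_i$ is positive and nonincreasing in $i$. Let $F_i$ be the sum of $s_l$ over free $l\le i$. We claim that

$$\Delta_i\le\log B+\varepsilon_iF_i\qquad\text{whenever }T_i\ge1. \tag{6}$$

Let $l\le i$ be a crowded stage attaining $\varepsilon_i$. Put $S=\max(S_i,T_i)$ and $r=S-T_{l-1}\ge1$. By convexity of $x^r$,

$$\sum_{j\in R_{l-1}}\gamma_j^r\ \ge\ k_{l-1}(A_l/k_{l-1})^r\ \ge\ k_{l-1}e^{-r\varepsilon_i}.$$

Combining this with Step 2, the bound $\alpha_j\le1$, and (4),

$$\frac{k_{l-1}}{Q_{l-1}}e^{-r\varepsilon_i}\le X_{l-1}(S)\le6d^2\sum_j\alpha_j^{S_i}\le\frac{Bk_i}{P_i}.$$

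For $h\le i$, the ratio $\rho_h/q_h$ is at most $e^{-\varepsilon_i}$ if stage $h$ is crowded, and at most $1$ if it is free. Therefore

$$\frac{k_i}{Q_i}=\frac{k_{l-1}}{Q_{l-1}}\prod_{h=l}^i\frac{\rho_h}{q_h}\le\frac{k_{l-1}}{Q_{l-1}}e^{-(T_i-T_{l-1})\varepsilon_i}\le\frac{Bk_i}{P_i}\,e^{(S-T_i)\varepsilon_i}.$$

Since every $s_h\le1$, we have $S-T_i=\max(S_i-T_i,0)\le F_i$. This proves (6).

**Step 4: charging the deficit.** Let

$$M_i=\max\Big(0,\ \max_{0\le h\le i}\Delta_h-\log B\Big),\qquad g_l=M_l-M_{l-1},\qquad J=\{l:g_l>0\}.$$

Note that $M_0=0$. For $l\in J$ we have $M_l=\Delta_l-\log B$, and so

$$0<g_l\le\Delta_l-\Delta_{l-1}=\log(p_l/q_l).$$

Thus $q_l<1$, and stage $l$ is crowded. Since $\log(p_l/q_l)=\kappa_l-\log(q_l/\rho_l)$, we obtain

$$\kappa_l\ge g_l+\varepsilon_l\qquad(l\in J). \tag{7}$$

For $i\in J$, the monotonicity of $\varepsilon$ and (6) give

$$\sum_{l\in J,\ l\le i}\frac{g_l}{\varepsilon_l}\le\frac{M_i}{\varepsilon_i}\le F_i .$$

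The left side changes only at indices in $J$, and $F_i$ is nonnegative and nondecreasing. So the left side is at most $F_i$ for every $i$. Multiply this inequality by $\lambda_i-\lambda_{i+1}\ge0$, with $\lambda_{d+1}=0$, and sum over $i$:

$$\sum_{l\in J}\lambda_l\frac{g_l}{\varepsilon_l}\le\sum_{l\text{ free}}\lambda_ls_l=\sum_{l\text{ free}}\kappa_l. \tag{8}$$

No stage in $J$ is free. Using (3), (8), $\lambda_l\ge\kappa_l$ and (7),

$$\log(mP_d)\ \ge\ \sum_{l\in J}\kappa_l\Big(1+\frac{g_l}{\varepsilon_l}\Big)\ \ge\ \sum_{l\in J}\frac{(g_l+\varepsilon_l)^2}{\varepsilon_l}\ \ge\ 4\sum_{l\in J}g_l=4M_d .$$

Since $\Delta_d\le\log B+M_d$, this proves (5). □

*Proof of Theorem 2.* Run the process of Appendix A for the homogeneous chain with weights $\alpha$. Let $\Lambda=\prod_l\Lambda_l$, with $\Lambda_l$ from Lemma 2. By successive conditioning, $\mathbb E\Lambda^{d+3}$ is bounded in terms of $d$ alone. Put

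$$\mu_l=\alpha(K_{l-1})/k_{l-1},\qquad\nu_l=\max_{h\le l}\mu_h\le1 .$$

In the notation of Lemma 2, $k/W=\rho_l/\mu_l\ge\rho_l/\nu_l$.

Fix $i$. Apply Lemma 2(3) at stages $h=i,i-1,\dots,1$, using at stage $h$ the nondecreasing function

$$w(x)=\prod_{h<l\le i}\min(1,x\rho_l/\nu_l).$$

This function depends on later stages, which is allowed because the lemma holds for all $w$ simultaneously. Starting from $k_i=\sum_{j\in K_i}1$, we obtain (2).

So in every outcome of the homogeneous run, the numbers $\nu_1,\dots,\nu_d,\Lambda$ satisfy the hypothesis of Lemma 3. Apply that lemma to the heterogeneous chain with these numbers held fixed. For a constant $D_d$ depending only on $d$, it gives

$$P_d\le\big(D_d\,\Lambda\,m^{1/4}\,\mathrm{Acc}\big)^{4/3}.$$

By Lemma 2(2), $\mu_{l+1}\ge\mu_l/\Lambda_l$, so $\nu_l\le\Lambda\mu_l$. Lemma 2(1) then gives $f(\tau_l)\le\Lambda_l\Lambda\,p_l$. Finally, by Lemma 1,

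$$\mathrm{Hom}\le\mathbb E\big[\Lambda^{d+1}P_d\big]\le\mathbb E\big[\Lambda^{d+3}\big]\,\big(D_d\,m^{1/4}\,\mathrm{Acc}\big)^{4/3}.$$

Rearranging proves the theorem. □

*Proof of Theorem 3.* Let $n$ be the largest integer with $3hn^4+d\le m$. Then $n\ge2$ and $m\le(16+d)hn^4$. Peers $a$ and $b$ assign weights as follows:

- $h$ *leaders*, including $x_1$, have weight $1$ for both;
- $hn^2$ rivals have weight $1/n$ for both;
- each agent has $hn^4$ decoys, of weight $1/n^2$ for it and null for the other;
- all other answers are null for both.

These groups fit because $1+n^2+2n^4\le3n^4$. First let $d=3$, with

$$k_1=h(1+n^2+n^4),\qquad k_2=h(1+n^2).$$

We compute in the limit $\delta\to0$, where the first agent keeps exactly its non-null answers.

**Heterogeneous chain.** In $(a,b,b)$, the second agent receives the leaders, the rivals, and decoys that are null for it. It keeps exactly the leaders and the rivals. So $\mathrm{Acc}=1/(h+hn)$.

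**Homogeneous chain.** In $(b,b,b)$, symmetry among the leaders gives $\mathrm{Hom}\le1/h$, for every $\delta$. For the lower bound, Lemma 1 gives

$$\mathrm{Hom}=\mathbb E\Big[\frac{f(\tau_2)}{1+b(R_2)}\Big].$$

We have $A_2\le h(1+n+n^2)\le\frac32k_2$. By Lemma 1(1), with probability at least $3/4$ we have $\tau_2\ge1/6$, and hence $f(\tau_2)\ge1/7$.

Throughout stage 2, the undrawn decoys weigh at least $(hn^4-k_2)/n^2\ge hn^2/2$. Also $k_2\le\frac54hn^2$. So Lemma 1(2) gives $\Pr[j\in R_2]\le\frac52b_j$, and

$$\mathbb E[1+b(R_2)]\le\tfrac52\sum_jb_j^2=\tfrac{15}2h .$$

Thus $1+b(R_2)\le15h$ with probability at least $1/2$. Both events hold together with probability at least $1/4$, which gives $\mathrm{Hom}\ge1/(420h)$.

**Longer chains.** For $d>3$, prepend $d-3$ copies of the first agent to each chain, with quotas $m-1,\dots,m-(d-3)$. These copies discard only answers that are null for that agent, so the limiting accuracies do not change.

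For small $\delta>0$ we therefore have $\mathrm{Hom}\ge1/(500h)$ and

$$\mathrm{Acc}\le\frac1{hn}=(hn^4)^{-1/4}h^{-3/4}\le(16+d)^{1/4}\,500^{3/4}\;m^{-1/4}\,\mathrm{Hom}^{3/4}.$$

Multiplying by $m$ completes the proof. □
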